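# Sharp Uniform Iteration Bounds for an Inexact Semismooth Least Squares Method at Regular Solutions of Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inexact semismooth Levenberg-Marquardt method of Kanzow and Petra converges quadratically to an R-regular solution of a complementarity problem with Lipschitz continuous Jacobian. This rate is asymptotic, and it is not uniform under small changes of the data. We prove a uniform and nonasymptotic version for the same method. For all problems and starting points near an R-regular solution with $m$ degenerate indices, given a common Lipschitz constant of the Jacobians and suitable forcing terms, the residual falls below $\varepsilon$ within $(m+1)\log_2\log_2(1/\varepsilon)+O(1)$ iterations. The factor $m+1$ cannot be reduced, even for strongly monotone linear problems and exactly solved subproblems. If a step for the minimum function is tried first, the bound becomes $\log_2\log_2(1/\varepsilon)+O(1)$. Both results follow from more precise estimates under a quantitative regularity assumption, whose constants do not depend on the dimension.

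**Keywords:** Complementarity problems; Nonlinear least squares reformulation; Semismooth functions; Levenberg-Marquardt method; Nearly degenerate solutions; Iteration complexity; Quadratic convergence

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable. The complementarity problem asks for a vector $x$ with

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0\qquad (i=1,\dots,n). \tag{1}$$

Its theory and applications are covered in [8].

Kanzow and Petra [13, 14] write (1) as an overdetermined semismooth system $\Phi(x)=0$ and apply a Levenberg-Marquardt method with inexactly solved subproblems. Their main result, [14, Theorem 3.2], concerns a sequence that accumulates at an R-regular solution $x^*$. The sequence then converges to $x^*$. It does so Q-quadratically if $F'$ is locally Lipschitz and the regularization and forcing terms are of the order of the residual.

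This describes the tail of one sequence for one problem. It gives no iteration bound that survives a small change of $F$. To see why, call $g_i:=x_i^*+F_i(x^*)$ the *margin* of the index $i$. If $g_i>0$, the Fischer-Burmeister function has curvature $1/g_i$ at $(x_i^*,F_i(x^*))$. Perturbing a degenerate solution preserves R-regularity, but it can create arbitrarily small positive margins. This happens, for example, in parametric problems near a change of the active set.

Much later work has weakened the regularity assumption, see [2, 4, 10, 15]. Less is known about uniformity. The Josephy-Newton method converges quadratically and uniformly near a strongly regular solution [5], but each of its steps is a linear complementarity problem. For semismooth methods there are semilocal theorems under additional conditions [18, 20], and a mesh-independent linear rate under a strict complementarity condition [12]. For linear problems there are finite termination results [11] and interior-point complexity bounds, see [16] for a recent contribution. The closest earlier result is due to Ueda and Yamashita [22], who obtain an $O(\log(1/\varepsilon))$ bound for a nonsmooth Levenberg-Marquardt method under a regularity condition. We know of no better bound for such a method on nonlinear problems that is independent of the margins.

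We determine the worst-case bound for the method of [14]. Suppose that $F'$ is Lipschitz continuous, that $x^*$ is regular in the quantitative sense of Assumption 3.1, and that the forcing terms are chosen as in Section 2. Let $m$ be the number of positive margins below a fixed level.

- The method needs at most
$$(m+1)\log_2\Big(1+\frac{\log_2(1/\varepsilon)}{m+1}\Big)+O(m+1)$$
iterations to reduce the residual to $\varepsilon$. The hidden constant depends neither on $n$ nor on the size of the small margins (Theorem 3.7).
- Strongly monotone linear problems attain this bound up to $O(m+1)$, provided that $\log_2(1/\varepsilon)$ exceeds a fixed multiple of $m+1$ (Theorem 4.4).
- If a step for the minimum function is tried first, all but $O(m+1)$ iterations satisfy a quadratic estimate whose constant is independent of the margins (Theorem 3.8).

The acceptance test for the additional step is borrowed from De Luca, Facchinei and Kanzow [3]. Charging slow iterations to scales present in the solution is an idea of Vavasis and Ye [23] and Ye [24], who use it for linear programs and Markov decision problems.

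Section 2 states the algorithms, and Section 3 proves the upper bounds. Section 4 applies them to perturbed, strongly monotone and P-matrix problems, and gives the lower bounds. Section 5 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the maximum norm, $t_+:=\max\{0,t\}$, and $\log$ is the logarithm to base 2. The set $\partial_C\Phi(x)$ consists of the matrices whose $i$th row is a generalized gradient of $\Phi_i$ at $x$ in the sense of Clarke [1].

## 2 Reformulation and Algorithms

Let $\phi_{FB}(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function [9], let $\phi_+(a,b):=a_+b_+$, and put $z_i(x):=(x_i,F_i(x))$. For a fixed $\lambda\in(0,1)$, the reformulation of [13] uses

$$\Phi(x):=\begin{pmatrix}\big(\lambda\,\phi_{FB}(z_i(x))\big)_{i=1}^n\\ \big((1-\lambda)\,\phi_+(z_i(x))\big)_{i=1}^n\end{pmatrix},\qquad \Psi(x):=\tfrac12\|\Phi(x)\|^2 .$$

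The zeros of $\Phi$ are the solutions of (1). The function $\Psi$ is continuously differentiable, and $\nabla\Psi(x)=H^T\Phi(x)$ for every $H\in\partial_C\Phi(x)$, see [13, Theorem 2.7].

By the chain rule, the two rows of $H$ that belong to the index $i$ are

$$\lambda\big(\xi_1e_i^T+\xi_2F_i'(x)\big)\quad\text{and}\quad(1-\lambda)\big(\xi_1^+e_i^T+\xi_2^+F_i'(x)\big).$$

Here $e_i$ is the $i$th unit vector and, with $z=(a,b)=z_i(x)$,

$$\xi=\omega-(1,1),\qquad \omega=z/\|z\|\ \text{ if } z\ne0,\qquad \|\omega\|\le1\ \text{ if } z=0, \tag{2}$$

$$\xi^+=(\tau_1b_+,\tau_2a_+),\qquad \tau_1,\tau_2\in[0,1],\quad \tau_1a=a_+,\quad \tau_2b=b_+. \tag{3}$$

We also use the componentwise minimum $\Phi_{\min}(x):=\min\{x,F(x)\}$. The associated matrix $V(x)$ has the $i$th row $e_i^T$ if $x_i\le F_i(x)$, and $F_i'(x)$ otherwise.

Given $\nu,\alpha\ge0$, a matrix $J$ and a vector $h$, we call $d$ a *$(\nu,\alpha)$-step for $(J,h)$* if

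$$\|(J^TJ+\nu I)d+J^Th\|\le\alpha\|J^Th\|. \tag{4}$$

This is the inexactness criterion of [14].

**Algorithm 2.1** (Inexact Semismooth Levenberg-Marquardt Method [14])

(S.0) Fix $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\rho>0$, $p>2$ and $x^0\in\mathbb{R}^n$. Put $k:=0$.

(S.1) Stop if $\nabla\Psi(x^k)=0$. Otherwise select $\nu_k,\alpha_k\ge0$.

(S.2) Select $H_k\in\partial_C\Phi(x^k)$ and compute a $(\nu_k,\alpha_k)$-step $d^k$ for $(H_k,\Phi(x^k))$. Replace it by $-\nabla\Psi(x^k)$ unless
$$\nabla\Psi(x^k)^Td^k\le-\rho\|d^k\|^p. \tag{5}$$

(S.3) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k. \tag{6}$$

(S.4) Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

We admit $\nu_k=0$, which is the value used in the experiments of [14]. The second method differs in one step.

**Algorithm 2.2** (Hybrid Method) Fix $\zeta\in(0,1)$ and insert the following step after (S.1).

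(S.1') Compute a $(\nu_k,\alpha_k)$-step $d$ for $(V(x^k),\Phi_{\min}(x^k))$. If $\|\Phi(x^k+d)\|\le\zeta\|\Phi(x^k)\|$, put $x^{k+1}:=x^k+d$, increase $k$ by one, and return to (S.1).

For both methods we write

$$f_k:=\|\Phi(x^k)\|,\qquad \vartheta_0:=1,\qquad \vartheta_k:=f_k/f_{k-1},\qquad N(\varepsilon):=\min\{k\mid f_k\le\varepsilon\}.$$

The sequence $\{f_k\}$ is nonincreasing. If a method stops, the sequence is continued by its last value.

It remains to specify $\nu_k$ and $\alpha_k$. Fix $\kappa>0$ and a null sequence $\{\eta_k\}\subset[0,1)$, for example $\eta_k=1/(k+2)$. We always require

$$\nu_k+\alpha_k\le\min\{\eta_k,\ \kappa(f_k+\vartheta_k^2)\}, \tag{7}$$

and some statements need the stronger condition

$$\nu_k+\alpha_k\le\min\{\eta_k,\ \kappa f_k\}. \tag{8}$$

Condition (8) corresponds to [14, Theorem 3.2 (e)]. The term $\vartheta_k^2$ in (7) is a choice of Eisenstat and Walker [7]. It permits rough subproblem solutions after a slow iteration, even when $f_k$ is tiny.

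## 3 Convergence Properties

We work under the following assumption, which is verified in Section 4.

**Assumption 3.1** *The point $x^*$ solves (1), and there are $R>0$, $L\ge1$ and $\mu\in(0,1]$ with the following properties, where $B:=\{x\mid\|x-x^*\|\le R\}$.*

*(A1) For all $x,y\in B$,*
$$\|F'(x)\|\le L,\quad \|F'(x)-F'(y)\|\le L\|x-y\|,\quad \|x\|_\infty\le L,\quad \|F(x)\|_\infty\le L .$$

*(A2) For all $x\in B$, $H\in\partial_C\Phi(x)$ and $v\in\mathbb{R}^n$,*
$$\|\Phi(x)\|\ge\mu\|x-x^*\|,\quad \|\nabla\Psi(x)\|\ge\mu\|\Phi(x)\|,\quad \|Hv\|\ge\mu\|v\|,\quad \|V(x)v\|\ge\mu\|v\| .$$

*(A3) All iterates satisfy $\|x^k-x^*\|\le R/2$.*

In this section, a *constant* is a number that depends only on $\mu,L,R$ and on the parameters $\lambda,\beta,\sigma,\rho,p,\zeta,\kappa,\{\eta_k\}$. In particular, it depends neither on $n$ nor on the margins. By (A2) and (A3), the algorithms can stop only at $x^*$.

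Fix a level $\gamma\in(0,1]$. Let $\gamma_1\ge\dots\ge\gamma_m$ be the margins in the open interval $(0,\gamma)$, listed with multiplicity. Exactly degenerate indices are not counted. Put

$$\gamma_0:=\gamma,\qquad \gamma_{m+1}:=0,\qquad T_j:=\Big(\sum_{i=j+1}^m\gamma_i^2\Big)^{1/2}\ \ (0\le j\le m),\qquad \hat m:=m+1+\log(1/\gamma).$$

For $\varepsilon\in(0,\frac12]$, define

$$\ell_j:=\log\frac{\max\{\gamma_j,\varepsilon\}}{\max\{\gamma_{j+1},\varepsilon\}},\qquad \Lambda(\varepsilon):=\sum_{j=0}^m\log(1+\ell_j).$$

The $\ell_j$ are nonnegative and add up to at most $\log(1/\varepsilon)$. By concavity,

$$\Lambda(\varepsilon)\le(m+1)\log\Big(1+\frac{\log(1/\varepsilon)}{m+1}\Big). \tag{9}$$

We begin with some bounds that are free of the dimension.

**Lemma 3.2** *Under (A1), there is a constant $K\ge1$ that bounds $\|H\|$ and $\|V(x)\|$ for $x\in B$, $H\in\partial_C\Phi(x)$, and that is a Lipschitz constant of $\Phi$, $\Phi_{\min}$ and $\nabla\Psi$ on $B$.*

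**Proof.** On $[-L,L]^2$, the entries of $\xi$ and $\xi^+$ are bounded in modulus by $2$ and $L$, respectively. Hence $4L^2$ bounds $\|H\|$, $\|V(x)\|$ and the Lipschitz constants of $\Phi$ and $\Phi_{\min}$.

Let $\psi:=\frac12\lambda^2\phi_{FB}^2+\frac12(1-\lambda)^2\phi_+^2$. The gradient of $\phi_{FB}^2$ is positively homogeneous of degree one and smooth away from the origin, so it is Lipschitz continuous. The gradient of $\phi_+^2$ is $2(a_+b_+^2,a_+^2b_+)$. Thus $\nabla\psi$ has a Lipschitz constant $K_\psi$ on $[-L,L]^2$ that depends only on $L$.

Collect the partial derivatives of $\psi$ at the points $z_i(x)$ in vectors $\psi_a(x)$ and $\psi_b(x)$. Then

$$\nabla\Psi(x)=\psi_a(x)+F'(x)^T\psi_b(x). \tag{10}$$

Both vectors are Lipschitz on $B$ with constant $2LK_\psi$ and vanish at $x^*$. So $\|\psi_b\|\le2LK_\psi R$ on $B$, and the claim follows from (10) and (A1). □

The next result replaces the usual semismoothness estimate. It shows that an index obstructs fast convergence only while the error is comparable with its margin.

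**Lemma 3.3** *Let (A1) hold, let $x\in B$, $e:=\|x-x^*\|$, $H\in\partial_C\Phi(x)$ and $j\in\{0,\dots,m\}$. Then:*

*(a) $\|\Phi(x)-H(x-x^*)\|\le2T_j+7L^2e^2/\gamma_j$.*

*(b) If $2Le<\gamma_j$, then $\|\Phi_{\min}(x)-V(x)(x-x^*)\|\le T_j+Le^2/2$. The last term can be dropped if $F$ is affine.*

**Proof.** Put $u_i:=\|z_i(x)-z_i(x^*)\|$ and $\chi:=F(x)-F(x^*)-F'(x)(x-x^*)$. Then

$$\sum_iu_i^2\le2L^2e^2,\qquad\|\chi\|\le Le^2/2 .$$

(a) Fix $i$ and write $z=(a,b)=z_i(x)$, $z^*=z_i(x^*)$, $g=g_i$, $u=u_i$. By symmetry in $a$ and $b$, it suffices to consider $z^*=(g,0)$ in the two scalar estimates below.

By (2), we have $\phi_{FB}(z)=\xi^Tz$, and therefore

$$\phi_{FB}(z)-\xi^T(z-z^*)=\xi^Tz^*=-g(1-\omega_1).$$

The modulus is at most $2g$. If $g>0$, it is also at most $2u^2/g$. For $z=0$ this holds because $u=g$. For $z\neq0$ it follows from $1-\omega_1=\frac12\|\omega-(1,0)\|^2$ and $\|\omega-(1,0)\|\le2u/g$.

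By (3), we have $(\xi^+)^Tz=2a_+b_+$, and therefore

$$|\phi_+(z)-(\xi^+)^T(z-z^*)|=\tau_1b_+|g-a|\le u^2/2 .$$

Up to the factors $\lambda$ and $1-\lambda$, the entries of $\Phi(x)-H(x-x^*)$ are these two differences plus $\xi_2\chi_i$ and $\xi_2^+\chi_i$, respectively.

In the first block, we use the bound $2g$ for the margins $\gamma_{j+1},\dots,\gamma_m$ and for the zero margins. All other margins are at least $\gamma_j$, and for them we use $2u^2/g$. This gives

$$\|\Phi(x)-H(x-x^*)\|\le2T_j+\frac{4L^2e^2}{\gamma_j}+L^2e^2+(2+L)\frac{Le^2}{2}.$$

Since $\gamma_j\le1\le L$, statement (a) follows.

(b) The $i$th entry of $\Phi_{\min}(x)-V(x)(x-x^*)$ is $x_i^*$ if $x_i\le F_i(x)$, and $F_i(x^*)+\chi_i$ otherwise. If $g_i\ge\gamma_j$, then $\sqrt2\,u_i\le2Le<g_i$. So $x_i-F_i(x)$ has the same sign as $x_i^*-F_i(x^*)$, and the selected one of $x_i^*$, $F_i(x^*)$ is zero. For every other index, the selected number lies in $[0,g_i]$. This proves (b). □

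Now let $x\in B$, and let $(J,h)$ be $(H,\Phi(x))$ or $(V(x),\Phi_{\min}(x))$. Let $d$ be a $(\nu,\alpha)$-step for $(J,h)$ with $\alpha\le1$, and let $r$ be the vector inside the norm on the left of (4). Then

$$(J^TJ+\nu I)(x+d-x^*)=-J^T\big(h-J(x-x^*)\big)+\nu(x-x^*)+r .$$

By (A2), $\|(J^TJ+\nu I)^{-1}\|\le\mu^{-2}$. Since $\|h\|\le K\|x-x^*\|$, we obtain

$$\|d\|\le2\mu^{-2}\|J^Th\|, \tag{11}$$

$$\|x+d-x^*\|\le\mu^{-2}\Big(K\|h-J(x-x^*)\|+(\nu+K^2\alpha)\|x-x^*\|\Big). \tag{12}$$

For the rest of this section, Assumption 3.1 and (7) are in force. We first establish a linear rate. The argument is standard, compare [22].

**Lemma 3.4** *There are constants $k_0$ and $\theta\in(0,1)$ such that both algorithms satisfy $f_{k+1}\le\theta f_k$ for all $k\ge k_0$.*

**Proof.** A step accepted in (S.1') reduces $f_k$ by the factor $\zeta$, so we consider (S.2)–(S.4). Put $c:=1/(2K^2+2)$ and choose $k_0$ such that $\eta_k\le c\mu^2$ for $k\ge k_0$.

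Write $G:=\nabla\Psi(x^k)$. The eigenvalues of $H_k^TH_k+\nu_kI$ lie in $[\mu^2,K^2+1]$. Hence the step $d$ computed in (S.2) satisfies

$$-G^Td\ge(2c-\alpha_k\mu^{-2})\|G\|^2\ge c\|G\|^2 .$$

With (11) and $c':=c\mu^4/4$, we get

$$-G^Td\ge c\|G\|^2\ge c'\|d\|^2,\qquad \|d\|\le2K\mu^{-2}f_k\le K^2\mu^{-2}R. \tag{13}$$

The direction $d=-G$ satisfies (13) as well.

Let $t\le\bar t:=\min\{\mu^2/(2K^2),\,2(1-\sigma)c'/K\}$. Then $x^k+td^k\in B$, and

$$\Psi(x^k+td^k)\le\Psi(x^k)+tG^Td^k+\tfrac12Kt^2\|d^k\|^2\le\Psi(x^k)+\sigma tG^Td^k .$$

Thus $t_k\ge\beta\bar t$. Now (6), (13) and (A2) give $f_{k+1}^2\le(1-2\sigma\beta\bar tc\mu^2)f_k^2$. □

**Lemma 3.5** *There are constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $k\ge k_0$, $f_k>0$, $j\in\{0,\dots,m\}$ and*

$$\Delta:=\frac{T_j}{f_k}+\frac{f_k}{\gamma_j}+\nu_k+\alpha_k\le c_0 .$$

*(a) Algorithm 2.1 takes the full Levenberg-Marquardt step, and $f_{k+1}\le C_0\Delta f_k$.*

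*(b) Algorithm 2.2 accepts the step in (S.1'), and $f_{k+1}\le C_0\big(T_j+f_k^2+(\nu_k+\alpha_k)f_k\big)$. The term $f_k^2$ can be dropped if $F$ is affine.*

**Proof.** We use $\|x^k-x^*\|\le f_k/\mu$ and $f_k\le c_0\gamma_j\le c_0$. The constant $C_0$ is fixed first, and $c_0$ is then taken small.

(a) Let $d$ be the step computed in (S.2), and put $\mathcal E:=\Phi(x^k)-H_k(x^k-x^*)$. Lemma 3.3 (a) and (12) provide $C_0$ with

$$\|\mathcal E\|+K\|x^k+d-x^*\|\le C_0\Delta f_k .$$

For small $c_0$, it follows that $x^k+d\in B$ and $\|\Phi(x^k+d)\|\le C_0\Delta f_k$. By (13) and $p>2$, the test (5) is passed for small $c_0$.

Moreover, $H_kd=-\Phi(x^k)+\mathcal E+H_k(x^k+d-x^*)$. With $s:=C_0c_0$, this implies

$$\nabla\Psi(x^k)^Td=\Phi(x^k)^TH_kd\ge-(1+s)f_k^2 .$$

So (6) holds for $t=1$ if $\frac12s^2\le\frac12-\sigma(1+s)$. This is true for small $c_0$, because $\sigma<\frac12$.

(b) If $c_0<\mu/(2L)$, then Lemma 3.3 (b) applies. Together with (12), it bounds $K\|x^k+d-x^*\|$ by the right-hand side of the asserted inequality, after enlarging $C_0$ if necessary. That quantity is at most $C_0\Delta f_k$. For small $c_0$, we conclude that $x^k+d\in B$, that the same quantity bounds $\|\Phi(x^k+d)\|$, and that it is at most $\zeta f_k$. □

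Put $C_1:=C_0(2+\kappa)$ and $C_2:=C_1+C_1^2$. Choose constants $c_1>0$ and $k_1\ge k_0$ such that

$$3c_1\le c_0,\qquad c_1+9C_0^2c_1^2\le\frac1{2C_2},\qquad \eta_k\le c_1\quad(k\ge k_1). \tag{14}$$

In particular, $C_1c_1\le\frac12$. Define the possibly empty *windows*

$$\mathcal W_j:=\{t>0\mid T_j/c_1\le t\le c_1\gamma_j\},\qquad j=0,\dots,m .$$

If $k\ge k_1$ and $f_k\in\mathcal W_j$, then Lemma 3.5 applies with $\Delta\le3c_1$. We call every other $k$ with $f_k>0$ *slow*.

**Lemma 3.6** *For both algorithms, the number of slow iterations is at most $C\hat m$ with a constant $C$.*

**Proof.** By Lemma 3.4, an interval $(t_1,t_2]$ contains $f_k$ for at most $1+\ln(t_2/t_1)/\ln(1/\theta)$ indices $k\ge k_0$. Since $f_0\le KR$, the iterations with $k<k_1$ or $f_k>c_1\gamma$ number at most a constant times $1+\log(1/\gamma)$.

Let $t\in(0,c_1\gamma]$ lie in no window, and let $j$ be the largest index with $t\le c_1\gamma_{j-1}$. Then $t<T_{j-1}/c_1$, which forces $j\le m$. Consequently,

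$$t\in\big(c_1\gamma_j,\ \min\{c_1\gamma_{j-1},T_{j-1}/c_1\}\big]\subseteq\big(c_1\gamma_j,\ \tilde\gamma_j/c_1\big],\qquad \tilde\gamma_j:=\min\{\gamma_{j-1},T_{j-1}\}.$$

It therefore suffices to show that $\sum_{j=1}^m\ln(\tilde\gamma_j/\gamma_j)\le m/2$.

The intervals $[\gamma_j,\tilde\gamma_j]$ have disjoint interiors. For $t$ in the $j$th of them,

$$\sum_{1\le i\le m,\ \gamma_i\le t}\frac{\gamma_i^2}{t^2}\ge\frac{T_{j-1}^2}{t^2}\ge1 .$$

Integration with respect to $dt/t$ yields

$$\sum_{j=1}^m\ln\frac{\tilde\gamma_j}{\gamma_j}\le\sum_{i=1}^m\int_{\gamma_i}^\infty\frac{\gamma_i^2}{t^3}\,dt=\frac m2 .\qquad\Box$$

We can now prove the main result.

**Theorem 3.7** *Let $\{x^k\}$ be generated by Algorithm 2.1, and let Assumption 3.1 and (7) hold. There is a constant $C$ such that the following is true for every $\gamma\in(0,1]$.*

*(a) The sequence converges to $x^*$, with $\|x^k-x^*\|\le C\theta^k$.*

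*(b) All but at most $C\hat m$ iterations take the full Levenberg-Marquardt step.*

*(c) For every $\varepsilon\in(0,\frac12]$,*
$$N(\varepsilon)\le C\hat m+\Lambda(\varepsilon)\le C\hat m+(m+1)\log\Big(1+\frac{\log(1/\varepsilon)}{m+1}\Big).$$

*(d) If (8) holds, then $\|x^{k+1}-x^*\|\le(C/\gamma_m)\|x^k-x^*\|^2$ whenever $k\ge k_1$ and $f_k\le c_1\gamma_m$.*

**Proof.** (a), (b) These follow from (A2) and Lemmas 3.4–3.6.

(c) By Lemma 3.6 and (9), it suffices to prove the following for each $j$: at most $2+\log(1+\ell_j)$ indices $k\ge k_1$ satisfy $f_k\in\mathcal W_j$ and $f_k>\varepsilon$.

Since $\{f_k\}$ is nonincreasing, these indices are consecutive, say $k',\dots,k'+s$. We may assume $s\ge1$. Put

$$v_k:=f_k/\gamma_j+\vartheta_k^2 .$$

Condition (7) gives $\nu_k+\alpha_k\le\kappa v_k$. For the indices under consideration, Lemma 3.5 (a) therefore yields

$$\vartheta_{k+1}\le C_1\max\{T_j/f_k,\ v_k\}.$$

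If $T_j/f_k\ge v_k$, then $T_j>0$ and $f_{k+1}\le C_1T_j<T_j/c_1$, so $k$ is the last of these indices. For $k'\le k<k'+s$, we thus have $\vartheta_{k+1}\le C_1v_k$ and

$$v_{k+1}=\vartheta_{k+1}f_k/\gamma_j+\vartheta_{k+1}^2\le C_2v_k^2 .$$

Lemma 3.5 (a) also gives $\vartheta_{k'+1}\le3C_0c_1$, so $C_2v_{k'+1}\le\frac12$ by (14). It follows that $v_{k'+s}\le2^{-2^{s-1}}$.

On the other hand, $\gamma_j\ge f_{k'+s}\ge\max\{\gamma_{j+1},\varepsilon\}$. Hence

$$v_{k'+s}\ge f_{k'+s}/\gamma_j\ge2^{-\ell_j}.$$

Comparing the two bounds, we find $2^{s-1}\le\ell_j$, and so $s+1\le2+\log(1+\ell_j)$.

(d) Since $T_m=0$, Lemma 3.5 (a) gives $f_{k+1}\le C_0(1+\kappa)f_k^2/\gamma_m$. Now use $\mu\|x-x^*\|\le\|\Phi(x)\|\le K\|x-x^*\|$. □

Part (d) is the Q-quadratic rate of [14], with its dependence on the smallest positive margin made explicit. Part (c) accounts for everything that happens before. In the worst case, the quadratic phase has to start again in each window. The hybrid method avoids this.

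**Theorem 3.8** *Let $\{x^k\}$ be generated by Algorithm 2.2, and let Assumption 3.1 and (8) hold. There is a constant $C$ such that the following is true for every $\gamma\in(0,1]$.*

*(a) All but at most $C\hat m$ iterations solve a single subproblem and satisfy $f_{k+1}\le C_1f_k^2$.*

*(b) For every $\varepsilon\in(0,\frac12]$, at most $C\hat m+\log\log(1/\varepsilon)$ subproblems are solved before $f_k\le\varepsilon$.*

*(c) If $F$ is affine and $\nu_k=\alpha_k=0$ for all $k$, the method stops at $x^*$ after at most $C\hat m$ iterations.*

**Proof.** (a) Let $k\ge k_1$ and $f_k\in\mathcal W_j$. By Lemma 3.5 (b) and (8), the step in (S.1') is accepted, and

$$f_{k+1}\le C_1\max\{T_j,f_k^2\}.$$

If $T_j>f_k^2$, then $f_{k+1}<T_j/c_1$, and the window $\mathcal W_j$ is left for good. This happens at most once for each $j$. Lemma 3.6 completes the proof.

(b) The remaining iterations found in (a) satisfy $C_1f_k\le\frac12$ and $C_1f_{k+1}\le(C_1f_k)^2$. Number them $i=0,1,\dots$. By monotonicity, the $i$th of them has $f_k\le2^{-2^i}$. So at most $1+\log\log(1/\varepsilon)$ of them have $f_k>\varepsilon$. Each exceptional iteration solves at most two subproblems.

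(c) Lemma 3.5 (b) now gives $f_{k+1}\le C_0T_j$ for $k\ge k_1$ and $f_k\in\mathcal W_j$. Each window therefore contains $f_k$ for at most one $k\ge k_1$, and Lemma 3.6 applies again. □

The weaker condition (7) also keeps the total number of inner iterations under control.

**Corollary 3.9** *In the setting of Theorem 3.7, let $\nu_k=0$ and $\alpha_k=\min\{1/(k+2),\vartheta_k^2\}$. Suppose that each step is computed by LSQR [17] in exact arithmetic, started at zero and stopped as soon as (4) holds. Then the first $N=N(\varepsilon)$ iterations use at most $C\big(N\log(N+2)+\log(1/\varepsilon)\big)$ LSQR iterations, with a constant $C$.*

**Proof.** LSQR produces the conjugate gradient iterates for the normal equations, whose condition number is at most $K^2/\mu^2$. After $i$ steps, their relative residual is at most $2(K/\mu)\big((K-\mu)/(K+\mu)\big)^i$. So the $k$th subproblem takes at most a constant times $\log(2/\alpha_k)$ steps. Finally,

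$$\log(2/\alpha_k)\le\log(2k+4)+2\log(1/\vartheta_k),\qquad \sum_{k<N}\log(1/\vartheta_k)=\log\frac{f_0}{f_{N-1}}\le\log\frac{KR}{\varepsilon}\quad(N\ge1).\qquad\Box$$

## 4 Applications and Lower Bounds

Subsection 4.1 reduces (A2) to a matrix condition. We use it for perturbations of an R-regular solution in Subsection 4.2, and for arbitrary starting points in Subsection 4.3. Subsection 4.4 shows that the bounds are attained.

### 4.1 General Considerations

For $M\in\mathbb{R}^{n\times n}$ and $w\in[0,1]^n$, let $M_w$ be the matrix whose $i$th row is $w_ie_i^T+(1-w_i)M_i$, where $M_i$ is the $i$th row of $M$.

**Lemma 4.1** *Let $x^*$ solve (1), let $\|x\|_\infty,\|F(x)\|_\infty\le L$ with $L\ge1$, and let $H\in\partial_C\Phi(x)$. There are four matrices $M_w$, with $M=F'(x)$ or $M=\bar M:=\int_0^1F'(x^*+t(x-x^*))\,dt$, that have the following properties.*

*(a) If their singular values are at least $s_0>0$, then the inequalities in (A2) hold at $x$ with $\mu=\min\{1,\lambda^2s_0/(4L)\}$. The first inequality holds with the factor $\lambda s_0/2$, whatever the value of $L$.*

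*(b) The weights $w_i$ tend to $0$ if $z_i(x)$ and $z_i(x^*)$ tend to a point $(a,0)$ with $a>0$. They tend to $1$ if these points tend to $(0,b)$ with $b>0$.*

**Proof.** We use $2-\omega_1-\omega_2\ge2-\sqrt2>\frac12$ and Tseng's inequality [21]

$$|\phi_{FB}(a,b)|\ge(2-\sqrt2)|\min\{a,b\}| .$$

First, $V(x)=F'(x)_w$, where $w_i=1$ if $x_i\le F_i(x)$ and $w_i=0$ otherwise.

Second, by (2), the upper block of $H$ is obtained from $F'(x)_w$ by multiplying the $i$th row by $-\lambda(2-\omega_1-\omega_2)$, where

$$w_i=\frac{1-\omega_1}{2-\omega_1-\omega_2}. \tag{15}$$

Third, the $i$th entry of $\Phi_{\min}(x)-\Phi_{\min}(x^*)$ lies between $x_i-x_i^*$ and $F_i(x)-F_i(x^*)$. Hence $\Phi_{\min}(x)=\bar M_w(x-x^*)$ for suitable weights. If the minimum is attained by the same argument at $x$ and at $x^*$, we take the corresponding weight $0$ or $1$. Tseng's inequality gives $\|\Phi(x)\|\ge\frac12\lambda s_0\|x-x^*\|$.

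Fourth,

$$\nabla\psi=\lambda^2\phi_{FB}\,\xi+(1-\lambda)^2\phi_+\,(b_+,a_+).$$

The second term vanishes unless $a,b>0$, and then both terms are componentwise nonnegative. So the two entries of $\nabla\psi$ have a common sign. By (10), $\nabla\Psi(x)=(F'(x)_w)^Ty$ with $y:=\psi_a(x)+\psi_b(x)$. Here $w_i$ is the weight (15) or, if $a,b>0$, a convex combination of that weight and $b/(a+b)$. Moreover,

$$|y_i|\ge\tfrac12\lambda^2|\phi_{FB}(z_i(x))|,\qquad \phi_+(z_i(x))\le2L|\phi_{FB}(z_i(x))| .$$

Thus $\|y\|\ge\lambda^2\|\Phi(x)\|/(4L)$, which proves (a). Statement (b) can be read off from the four choices of $w$. □

### 4.2 Perturbed Problems

Let $\bar x$ solve (1) for a mapping $\bar F$, and put $M:=\bar F'(\bar x)$. Let $\mathcal A$, $\mathcal B$, $\mathcal C$ be the sets of indices with $\bar x_i>0$, with $\bar x_i=\bar F_i(\bar x)=0$, and with $\bar F_i(\bar x)>0$, respectively. The solution $\bar x$ is *R-regular* if $M_{\mathcal{AA}}$ is nonsingular and

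$$P:=M_{\mathcal{BB}}-M_{\mathcal{BA}}M_{\mathcal{AA}}^{-1}M_{\mathcal{AB}}$$

is a P-matrix. We use one consequence of Robinson's theory [19, Theorems 2.1 and 3.1]: if $F$ tends to $\bar F$ in the $C^1$-norm on a ball around an R-regular solution $\bar x$, then (1) has a solution that tends to $\bar x$.

**Corollary 4.2** *Let $\bar x$ be an R-regular solution for $\bar F$, let $U$ be a closed ball around $\bar x$, and let $L_0>0$. There are $\delta,C>0$ with the following property. Suppose that $F'$ is Lipschitz on $U$ with constant $L_0$, and that*

$$\sup_{x\in U}\big(\|F(x)-\bar F(x)\|+\|F'(x)-\bar F'(x)\|\big)\le\delta,\qquad\|x^0-\bar x\|\le\delta .$$

*Then, for all $\varepsilon\in(0,\frac12]$,*

$$N(\varepsilon)\le(|\mathcal B|+1)\log\log(1/\varepsilon)+C\quad\text{for Algorithm 2.1 with (7)},$$

$$N(\varepsilon)\le\log\log(1/\varepsilon)+C\quad\text{for Algorithm 2.2 with (8)}.$$

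**Proof.** Let $w_i=0$ on $\mathcal A$ and $w_i=1$ on $\mathcal C$, and suppose that $M_wv=0$. Then $v_{\mathcal C}=0$ and $(Mv)_{\mathcal A}=0$, so $(Mv)_{\mathcal B}=Pv_{\mathcal B}$. The remaining rows give $v_i(Pv_{\mathcal B})_i\le0$ for all $i\in\mathcal B$. Hence $v_{\mathcal B}=0$, and then $v=0$.

By compactness, the singular values of these matrices $M_w$ have a positive lower bound. A smaller positive bound persists under small changes of $M$ and $w$.

Choose $R$ small, and then $\delta$ so small that (1) has a solution $x^*$ with $\|x^*-\bar x\|\le R$. By Lemma 4.1, (A1) and (A2) hold with $\mu$ and $L$ independent of $F$. For a fixed small $\gamma$, the margins on $\mathcal A\cup\mathcal C$ are at least $\gamma$. Thus $m\le|\mathcal B|$.

It remains to check (A3). By decreasing $\delta$, we can make $f_0\le K\|x^0-x^*\|$ as small as we like. Suppose that $\|x^k-x^*\|\le R/2$. By (11), (A2) and Lemma 3.2, every direction used in iteration $k$ has norm at most a constant times $f_k\le f_0$. Hence $x^{k+1}\in B$, and (A2) gives

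$$\|x^{k+1}-x^*\|\le f_0/\mu\le R/2 .$$

Now apply Theorems 3.7 and 3.8. □

Take $F=\bar F$ and start from an iterate close to $\bar x$. The same argument and Theorem 3.7 then recover statements (a)–(c) and (e) of [14, Theorem 3.2] under the hypotheses of (e). We do not treat statement (d) there, which concerns Jacobians that are merely continuous.

### 4.3 Strongly Monotone and P-Matrix Problems

The starting point need not be close to the solution if the matrix condition holds globally.

**Corollary 4.3** *Let $x^*$ solve (1), and suppose that there are $s_0,L_0>0$ with the following properties.*

- *The singular values of $M_w$ are at least $s_0$ for all $w\in[0,1]^n$ and all $M$ in the convex hull of $\{F'(x)\mid x\in\mathbb{R}^n\}$.*
- *The numbers $\sup_x\|F'(x)\|$, $\|x^*\|_\infty$, $\|F(x^*)\|_\infty$, $\|x^0-x^*\|$ and the Lipschitz constant of $F'$ are at most $L_0$.*

*Then Assumption 3.1 holds for both algorithms, with $\mu,L,R$ depending only on $s_0,L_0,\lambda$.*

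**Proof.** On every ball of radius $R$ around $x^*$, (A1) holds with $L=1+L_0+(1+L_0)R$, and (A2) follows from Lemma 4.1. Taking $R=L_0$ first, we bound $f_0$ in terms of $L_0$. By Lemma 4.1 (a), all iterates satisfy $\|x^k-x^*\|\le2f_0/(\lambda s_0)$. So (A3) holds for a suitable $R$. □

The first hypothesis holds for strongly monotone $F$ with bounded Jacobian. Indeed, let $v^TMv\ge\mu_0\|v\|^2$ for all $v$, and let $\|M\|\le L_0$. Put $y:=M_wv$ and $h:=v-Mv$. Then

$$v_i(Mv)_i=\big(y_i+(1-w_i)h_i\big)(y_i-w_ih_i)\le y_i^2+|y_i||h_i| .$$

Since $\|y\|,\|h\|\le(1+L_0)\|v\|$, summation shows that $s_0=\mu_0/(2+2L_0)$ is admissible.

The hypothesis also holds for $F(x)=Mx+q$ with a P-matrix $M$, by the first two paragraphs of the proof of Corollary 4.2. Scale $q$ so that $\|q\|\le1$, and take $x^0=0$. The identity $\Phi_{\min}(0)=-M_wx^*$ from the proof of Lemma 4.1 gives $\|x^*\|\le1/s_0$. By Theorem 3.8 (c) with $\gamma=1$, the hybrid method with exact steps then finds the solution within $Cn$ iterations for every such $q$. Apart from the parameters of the method, $C$ depends only on $s_0$ and $\|M\|$. Since $s_0$ can be exponentially small, this is not a polynomial bound for general P-matrices.

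### 4.4 A Worst-Case Example

Let $m\ge1$ and $\ell_0,\dots,\ell_m>0$. Put

$$\gamma_0:=1,\qquad\gamma_{j+1}:=2^{-\ell_j}\gamma_j\ \ (j<m),\qquad\varepsilon:=2^{-\ell_m}\gamma_m .$$

We number the $n=m+1$ variables by $0,\dots,m$ and define

$$x^*:=(\gamma_0,\dots,\gamma_m)^T,\qquad F(x):=M(x-x^*),\qquad (Mv)_j:=v_j-\tfrac12v_{j-1},\quad v_{-1}:=0. \tag{16}$$

The starting point is

$$x^0:=(1-\delta,-\gamma_1,\dots,-\gamma_m)^T,\qquad\delta\in(0,\tfrac12].$$

We have $v^TMv\ge\frac12\|v\|^2$ and $\|M\|\le\frac32$. If $\gamma_1\le\delta/2$ and all $\ell_j\ge1$, then $\|x^0-x^*\|\le2\delta$. By Corollary 4.3, Assumption 3.1 then holds with $\mu,L,R$ independent of $m$, $\delta$ and the $\ell_j$. With $\gamma=1$, the numbers $\ell_j$ are those of Section 3.

Both algorithms are run with $\nu_k=\alpha_k=0$, and we select $\omega=0$ in (2) whenever $z=0$.

**Theorem 4.4** *There is $\delta_0>0$, depending only on the parameters of the algorithms, with the following property. For each $\delta\in(0,\delta_0]$ there are $\bar\ell$ and $C$, independent of $m$, such that for problem (16) with arbitrary $\ell_0,\dots,\ell_m\ge\bar\ell$:*

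*(a) Algorithm 2.1 satisfies $N(\varepsilon)\ge\Lambda(\varepsilon)-C(m+1)$.*

*(b) Algorithm 2.2 stops after exactly $m+1$ iterations, and $f_k=2\lambda\gamma_k$ for $1\le k\le m$.*

**Proof.** (a) An exact step satisfies

$$-\nabla\Psi(x^k)^Td^k=\|H_kd^k\|^2\ge\mu^2\|d^k\|^2,\qquad \|d^k\|\le f_0/\mu\le2K\delta/\mu .$$

So (5) is always passed if $\delta_0$ is small. The rest of the proof holds for arbitrary stepsizes in $(0,1]$.

Write $E_j:=\gamma_j-x_j$ and $E_{-1}:=0$. Then

$$z_j(x)=(a_j,b_j)=\big(\gamma_j-E_j,\ \tfrac12E_{j-1}-E_j\big).$$

Let $w_j$ be the weight (15) at $z_j(x)$. A superscript $k$ refers to $x^k$. We claim that, for all $j$ and $k$,

$$E_j^k\ge0,\qquad\text{and}\qquad z_j(x^k)=0\ \text{ or }\ \min\{a_j^k,b_j^k\}<0. \tag{17}$$

This is true for $k=0$. Suppose that it holds for some $k$. Then $0<w_j^k<1$, and the lower blocks of $\Phi(x^k)$ and $H_k$ vanish. The upper block of $H_k$ is nonsingular, so $d^k$ is the Newton step for the upper block. Since $\phi_{FB}(z)=\xi^Tz$ and $F$ is affine, the point $x^k+d^k$ satisfies $w_j^ka_j+(1-w_j^k)b_j=0$. Equivalently, at this point

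$$E_j=w_j^k\gamma_j+\tfrac12(1-w_j^k)E_{j-1}\qquad(j=0,\dots,m),$$

so all $E_j$ are nonnegative there. At $x^k$ itself we have $w_j^ka_j+(1-w_j^k)b_j\le0$, because $\phi_{FB}(z_j(x^k))\ge0$. Taking a convex combination of the two points gives $E_j^{k+1}\ge0$ and

$$w_j^ka_j^{k+1}+(1-w_j^k)b_j^{k+1}\le0. \tag{18}$$

This proves (17) for $k+1$.

Next we establish three facts:

$$w_j^{k+1}\ge\tfrac1{12}(w_j^k)^2,\qquad E_j^k\ge\tfrac12\gamma_jw_j^k,\qquad E_{j-1}^k\ge2\gamma_j\ \Rightarrow\ w_j^k\ge\tfrac12. \tag{19}$$

For $z=(a,b)\neq0$ and $r:=\|z\|$, the weight is $(r-a)/(2r-a-b)$. For $z=0$ it is $\frac12$. In particular, it is at least $\frac12$ whenever $a\le b$. This gives the third fact, because $a_j-b_j=\gamma_j-\frac12E_{j-1}$.

For the first fact, let $z=z_j(x^{k+1})$ and $w=w_j^k$. We may assume $a>b$, so that $b<0$. If $a\le0$, the new weight is at least $\frac14$. If $a>0$, then (18) gives $|b|\ge wa$, and hence $b^2\ge w^2r^2/2$. Therefore

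$$r-a=\frac{b^2}{r+a}\ge\frac{w^2r}{4},\qquad 2r-a-b\le3r,$$

as required.

The second fact is clear if $a_j^k\le\gamma_j/2$. Otherwise $b_j^k<0$ and $|b_j^k|\le E_j^k$ by (17). With $r=\|z_j(x^k)\|$, we get $w_j^k\le|b_j^k|/r\le2E_j^k/\gamma_j$.

We now follow the error along the chain of variables. Put

$$c:=\log(72/\delta^2),\qquad c':=1+\log(1/\mu),\qquad \bar\ell\ge2(c+c').$$

If $w_j^k\ge\delta^2/6$, the first two facts in (19) imply

$$E_j^{k+i}\ge6\gamma_j(w_j^k/12)^{2^i}\ge\gamma_j\,2^{-c2^i}\qquad(i\ge0).$$

Take $i=i_j:=\lfloor\log(\ell_j/(2c))\rfloor\ge0$. Then $c2^{i_j}\le\ell_j/2\le\ell_j-c'$, and so

$$E_j^{k+i_j}\ge(2/\mu)\,\gamma_j2^{-\ell_j}. \tag{20}$$

For $j<m$, the right-hand side is at least $2\gamma_{j+1}$. The third fact then gives $w_{j+1}^{k+i_j}\ge\frac12$, and the argument can be repeated with $j+1$.

Initially, $z_0(x^0)=(1-\delta,-\delta)$ has norm at most one, so $w_0^0\ge\delta^2/6$. By induction, (20) for $j=m$ is reached at iteration $k^*:=i_0+\dots+i_m$. It shows that $f_{k^*}\ge\mu E_m^{k^*}\ge2\varepsilon$. Finally, $i_j\ge\log(1+\ell_j)-\log(8c)$. This proves (a) with $C=\log(8c)$.

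(b) At $x^0$, the minimum function selects $F_0$ and $x_1,\dots,x_m$. The first trial point is therefore $(\gamma_0,0,\dots,0)^T$.

For $1\le k\le m$, consider the point $(\gamma_0,\dots,\gamma_{k-1},0,\dots,0)^T$. There,

$$z_j=(\gamma_j,0)\ \ (j<k),\qquad z_k=(0,-\gamma_k),\qquad z_j=(0,\tfrac12\gamma_{j-1}-\gamma_j)\ \ (j>k).$$

The residual is $2\lambda\gamma_k$, and the minimum function selects $F_0,\dots,F_k$ and $x_{k+1},\dots,x_m$. So the next trial point is $(\gamma_0,\dots,\gamma_k,0,\dots,0)^T$. Since $f_0\ge\lambda\delta$, all these points are accepted if, in addition, $\bar\ell\ge\log(2/(\zeta\delta))$. □

Part (a) shows that the term $\Lambda(\varepsilon)$ in Theorem 3.7 is exact up to $O(m+1)$ for every sufficiently separated list of margins. Equal values $\ell_j=\log(1/\varepsilon)/(m+1)$ give equality in (9).

For fixed $m$ and $\varepsilon\to0$, these problems tend to $\bar F(x)=M(x-\bar x)$ with $\bar x=(1,0,\dots,0)^T$. This solution is R-regular with $|\mathcal B|=m$, and $\delta$ may be fixed as small as we like. Hence the factor $|\mathcal B|+1$ in Corollary 4.2 cannot be reduced.

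Now let all $\ell_j$ equal one large number $\ell$, and let $m$ grow. Part (a) gives $N(\varepsilon)\ge m+1=\log(1/\varepsilon)/\ell$. So no bound for Algorithm 2.1 that is independent of $m$ can improve on the order $\log(1/\varepsilon)$.

For the same problems, part (b) gives $f_{k+1}/f_k^2=2^{(k-1)\ell}/(2\lambda)$ for $1\le k<m$. The number of exceptional iterations in Theorem 3.8 (a) must therefore be allowed to grow linearly in $m$. Examples on which a line search version of the Newton-min method needs $n$ iterations were given earlier in [6].

## 5 Conclusions

Under the hypotheses of the quadratic convergence theorem of [14], the inexact semismooth least squares method obeys a doubly logarithmic iteration bound that is uniform in the data. Its leading coefficient is one plus the number of degenerate indices, and this is best possible for the method. A trial step for the minimum function reduces the coefficient to one, with an additive term that is linear in the number of small margins.

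We have not weakened the regularity assumption, and the lower bounds concern the two algorithms of Section 2 only. The estimates improve on linear convergence when the number of small margins is small compared with $\log(1/\varepsilon)$. It remains open whether a method of comparable cost per iteration can make the additive term sublinear in that number.
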